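# A Sharp Oracle Inequality for the Lasso Tuned via $R^2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Holter and Stallrich proposed tuning penalized estimators by squared predictive correlation in order to select fewer variables. This paper asks how large that correlation can be made, relative to the best possible predictor. We consider a fixed design, Gaussian errors, and coefficients drawn independently from an arbitrary symmetric distribution with finite variance. Whenever the Bayes predictor has $R^2\ge 1/n$, the Lasso path attains at least a fraction $(8-o(1))/\log p$ of it. No sparsity or restricted eigenvalue condition is needed. The design enters through a single summary of its pairwise correlations, which must be $o(\log p)$. The constant 8 is sharp. The Relaxed Lasso does not improve it, and least-squares refitting lowers it to at most 4. Tuning by squared error has no such guarantee, and can attain an exponentially small fraction.

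## 1. Introduction

Predictive models are often judged by the squared correlation between their predictions and new responses. Polygenic scores, for example, are built from many weak predictors, and Lasso-based scores are both tuned and compared by correlation [2]. Holter and Stallrich [1] arrived at this criterion from support recovery. Correlation ignores the magnitude of an estimate, so it tolerates the shrinkage that accompanies a sparse model. They also proposed a companion criterion, the squared error of the *$\alpha$-modified* fit, which is rescaled by least squares on the training data.

We study these criteria in the model

$$y=X\beta^*+\epsilon,\qquad \epsilon\sim N(0,I_n).\tag{1}$$

The $n\times p$ matrix $X$ is fixed, and its columns $x_j$ have unit length. Coefficients are therefore measured in units of $\sigma/\sqrt n$ on the usual scale. The $\beta_j^*$ are independent of $\epsilon$ and are drawn independently from a symmetric distribution $F$ with variance $v\in(0,\infty)$. This distribution may be sparse, dense or heavy-tailed, and may depend on $n$ and $p$. The Lasso [3] estimate $\hat\beta_\lambda$ minimizes $\frac12\|y-X\beta\|^2+\lambda\|\beta\|_1$, and $\hat y_\lambda=X\hat\beta_\lambda$.

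The criteria can disagree sharply. Take $X^TX=I_p$ and $F=N(0,0.094)$. The $\lambda$ with the smallest expected squared error reaches about 2% of the best possible $R^2$. The expected $\alpha$-modified error is smallest for the empty model. The correlation criterion reaches 100%, and does so by selecting *more* variables (Section 5). The simulations in [1] show the same ordering. With $n=100$, all 50 predictors active and a signal-to-noise ratio of 1.25, the one-standard-error versions of the three criteria miss 31.7, 35.7 and 23.6 predictors on average, respectively.

This example favors the Lasso path because the Bayes predictor is linear. In general that predictor is nonlinear and depends on all of $F$, while the path has one parameter. We ask what fraction of the best possible $R^2$ the path is guaranteed to contain, and we determine this fraction with its sharp constant.

Section 2 reviews earlier work. Section 3 develops the oracle inequality, and Section 4 shows that it is sharp and fails for the other criteria. Section 5 evaluates the example above, and Section 6 discusses limitations. All proofs are in the Supplementary Materials.

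## 2. Background

### 2.1. Oracle Inequalities for Risk

Donoho and Johnstone [5] showed that soft thresholding comes within a factor $2\log p+1$ of an ideal risk, up to an additive term. For sparse regression, the cross-validated Lasso has nearly optimal error rates [6]. Such results control the variation left *unexplained*. They say nothing about the variation *explained* once the bound exceeds the error of the empty model, as it does for weak signals. For orthogonal designs, nonparametric empirical Bayes methods can approach the Bayes risk itself [7]. Our question concerns the ordinary Lasso path and allows correlated designs.

### 2.2. Weak Signals and Rescaling

With weak signals, the Lasso improves negligibly on the zero predictor in squared error, while ridge regression does better [8, 9]. The closest work to ours is that of Guo, Weng and Maleki [10]. In the sparse sequence model they show that the gain of soft thresholding can be exponentially small. They also show that *rescaled* soft thresholding comes within a factor of order $\mu$ of the minimax gain. Here $\mu\to\infty$ is the signal size, and $\mu^2$ is of smaller order than the logarithm of the inverse proportion of signals. Ghosh et al. [11] extend this rescaling result to isotropic Gaussian designs by thresholding marginal statistics. Zhao and Zhu [12] compare the squared correlations of ridge-type estimators.

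These results treat particular signal regimes or linear estimators. Theorem 1 below is a finite-sample bound for the Lasso itself. It holds for each $F$ separately, against a competitor that knows $F$.

## 3. Methodology

### 3.1. What Does the Correlation Criterion Measure?

Let $y'=X\beta^*+\epsilon'$ have independent new errors, and let $i$ be a uniformly chosen row. Averaging over $\beta^*$, both error vectors and $i$, define

$$R^2_\lambda=\operatorname{Corr}(y'_i,\hat y_{\lambda,i})^2=\frac{G_\lambda}{n+pv},$$

where

$$G_\lambda=\frac{N_\lambda^2}{Q_\lambda},\qquad N_\lambda=E\langle X\beta^*,\hat y_\lambda\rangle,\qquad Q_\lambda=E\|\hat y_\lambda\|^2 .$$

Thus $G_\lambda$ is the reduction in expected squared error, relative to the empty model, achieved by the best constant multiple of $\hat y_\lambda$. By Cauchy–Schwarz, the largest squared correlation over all functions of $y$ is

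$$R_*^2=\frac{G_*}{n+pv},\qquad G_*=E\|E(X\beta^*\mid y)\|^2 .$$

We call $R^2_\lambda/R^2_*=G_\lambda/G_*$ the *efficiency* of $\hat y_\lambda$, and use the same definition for other fitted values.

Write $\rho_{jk}=x_j^Tx_k$ and

$$\kappa=\frac1p\sum_{j\ne k}\frac{\rho_{jk}^2}{1-\rho_{jk}^2}.$$

Orthogonal designs have $\kappa=0$. If $|\rho_{jk}|\le\rho^{|j-k|}$ with $\rho<1$, then $\kappa\le2\rho^2/(1-\rho^2)^2$. Normalized independent Gaussian columns have $E\kappa=(p-1)/(n-3)$, so bounded $\kappa$ permits $p>n$. Throughout, $C$ is an absolute constant that may change between occurrences.

### 3.2. Reduction to One Coordinate

Let $b\sim F$ and $Z\sim N(0,1)$ be independent, and put $U=b+Z$. Let $m_0(t)=P(|Z|>t)$ and $m_k(t)=E(|Z|-t)_+^k$ for $k=1,2$. Define

$$f(u)=E(b\mid U=u),\qquad B=Ef(U)^2,$$

$$c(t)=E\big[b\operatorname{sign}(U)(|U|-t)_+\big],\qquad S=\sup_{t>0}\frac{c(t)^2}{m_2(t)+2c(t)}.$$

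The first lemma bounds the Lasso from below with no condition on the correlations.

**Lemma 1.** *For every $X$ and $\lambda>0$,*

$$N_\lambda\ge p\,c(\lambda),\qquad Q_\lambda\le p\,m_2(\lambda)+2N_\lambda .$$

*Consequently $\sup_\lambda G_\lambda\ge pS$.*

Its proof shows that, on pure noise, no design makes the Lasso fit more on average than an orthogonal one. This is an analogue of Šidák's inequality [15]. Gaussian isoperimetry was applied to penalized least squares, for a different purpose, by Bellec and Tsybakov [14].

The next two lemmas bound the Bayes predictor from above by the same quantity $S$.

**Lemma 2.** *There is an absolute constant $s_0\in(0,e^{-3})$ such that, if $S\le s_0$ and $h=\log(1/S)$, then*

$$B\le S\Big(\frac h8+\frac{Ch}{\log h}\Big),\qquad \big(E|f(U)|^{1+\rho}\big)^{2/(1+\rho)}\le\frac{CS}{1-\rho}\quad(0\le\rho<1).$$

**Lemma 3.** *If $S\le s_0$, then $G_*\le p(B+C\kappa S)$.*

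### 3.3. The Oracle Inequality

**Theorem 1.** *Let $\ell=\max\{3,\ \log(p/(nR_*^2))\}$. For all $n$, $p$, $X$ and $F$,*

$$\frac{R_*^2}{\sup_{\lambda>0}R_\lambda^2}\le\frac{\ell}{8}+C\Big(\frac{\ell}{\log\ell}+\kappa\Big).\tag{2}$$

*In particular, if $p\to\infty$ and $\kappa=o(\log p)$, then uniformly over all $F$ with $R_*^2\ge1/n$,*

$$\sup_{\lambda>0}R_\lambda^2\ \ge\ \frac{8-o(1)}{\log p}\,R_*^2.\tag{3}$$

The restriction $R_*^2\ge1/n$ is mild, since $1/n$ is the size of a squared sample correlation between unrelated variables. If $p/n$ and $\kappa$ are bounded, (2) is free of the dimension: the path attains an $R^2$ of order at least $R_*^2/\log(e/R_*^2)$.

### 3.4. Holdout Tuning

Finding a good $\lambda$ does not require knowledge of $F$. Suppose a holdout sample $y_0=X_0\beta^*+\epsilon_0$ is available, with independent standard Gaussian errors. Let $\hat\lambda$ maximize the squared uncentered correlation between $y_0$ and $X_0\hat\beta_\lambda$ over a grid. Let $\tilde\alpha$ be the least-squares slope of $y_0$ on $X_0\hat\beta_{\hat\lambda}$.

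**Theorem 2.** *Fix $F$ and a finite grid $\mathcal G\subset(0,\infty)$. Let $p\to\infty$ with $\kappa=o(p)$. Suppose that, for some $\tau$ with $\tau p\to\infty$,*

$$(1-o(1))\,\tau X^TX\preceq X_0^TX_0\preceq(1+o(1))\,\tau X^TX .$$

*Then, in probability,*

$$\frac{R^2_{\hat\lambda}}{\max_{\mathcal G}R^2_\lambda}\to1,\qquad \frac{\|X\beta^*\|^2-\|X\beta^*-\tilde\alpha\hat y_{\hat\lambda}\|^2}{\max_{\mathcal G}G_\lambda}\to1 .$$

The condition on $X_0$ holds for a replicated design. It also holds with probability tending to one for independent rows from a common Gaussian distribution, when both sample sizes are much larger than $p$.

## 4. Sharpness and Competing Strategies

### 4.1. The Relaxed Lasso and Least-Squares Refitting

The Relaxed Lasso [4] refits the variables selected at $\lambda$ with penalty $\gamma\lambda$, where $\gamma\in[0,1]$. The choice $\gamma=1$ is the Lasso. The choice $\gamma=0$ is the least-squares refit, which [1] suggests as a possible second step after correlation tuning.

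**Theorem 3.** *For every $\xi>0$ there are symmetric distributions $F_\delta$ such that the following hold for all sufficiently small $\delta>0$ and all $X$ with $X^TX=I_p$.*

*(a) $R_*^2\ge p\delta^2/n$.*

*(b) For all $\lambda$ and $\gamma$, the Relaxed Lasso has efficiency at most $(8+\xi)/\log(1/\delta^2)$.*

*(c) For all $\lambda$, the least-squares refit has efficiency at most $(4+\xi)/\log(1/\delta^2)$.*

Taking $\delta=p^{-1/2}$ shows that the constant 8 in (2) and (3) is sharp. For orthogonal designs, the Lasso and the Relaxed Lasso therefore have the same worst-case efficiency, $(8+o(1))/\log p$. Always refitting by least squares gives up at least half of it.

The distribution $F_\delta$ is a point mass at zero plus a slab with density proportional to $|s|^{-1/2}e^{-s^2/2}$ away from the origin. It spreads the explainable variation evenly over about $\log(1/\delta^2)$ units of $U^2/2$, and one threshold captures the equivalent of eight units.

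The term $\kappa$ in (2) cannot be replaced by $o(\kappa)$.

**Theorem 4.** *For large $p$ and $n\ge p$, there are $X$ and $F$ with $\kappa\sim p^{1/5}$ and $R^2_*\ge1/n$ for which the Lasso has efficiency at most $C/\kappa$ at every $\lambda$.*

### 4.2. Squared Error and the $\alpha$-Modification

The $\alpha$-modified fit of [1] is $\hat\alpha_\lambda\hat y_\lambda$, where $\hat\alpha_\lambda=\langle y,\hat y_\lambda\rangle/\|\hat y_\lambda\|^2$. It is zero when $\hat y_\lambda=0$. Let $\Lambda$ be the largest eigenvalue of $X^TX$.

**Theorem 5.** *Let $F=N(0,v)$.*

*(a) If $v\Lambda\le1/8$, then $\sup_\lambda R_\lambda^2/R_*^2\ge4/(5\Lambda)$. However, every $\lambda$ with $E\|y'-\hat y_\lambda\|^2\le E\|y'\|^2$ has*

$$\frac{R_\lambda^2}{R_*^2}\le\frac{3\Lambda}{v}\exp\Big(-\frac1{8v\Lambda}\Big).$$

*(b) If $X^TX=I_p$ and $v<1$, then $E\|y'-\hat\alpha_\lambda\hat y_\lambda\|^2>E\|y'\|^2$ for every $\lambda$.*

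For bounded $\Lambda$ and $v=(\log p)^{-2}$, correlation tuning keeps a constant fraction of $R_*^2$. Any $\lambda$ that merely matches the empty model in squared error keeps a fraction below every power of $1/p$. Part (a) is a counterpart, for arbitrary fixed designs, of the weak-signal phenomenon in [8–10].

Holter and Stallrich ask whether $\alpha$ can be estimated out of sample. Theorem 2 shows that it can, and part (b) shows that doing so can be essential.

## 5. Numerical Results

The example in Section 1 has a closed form. Let $X^TX=I_p$, $F=N(0,v)$ and $t=\lambda/\sqrt{1+v}$, and let $\phi$ be the standard normal density. Then

$$N_\lambda=pv\,m_0(t),\qquad Q_\lambda=p(1+v)m_2(t),\qquad G_*=\frac{pv^2}{1+v}.$$

The efficiency is $m_0(t)^2/m_2(t)$, which tends to one as $\lambda\downarrow0$. Expected squared error is minimized where $t\,m_0(t)/(2\phi(t))=1/(1+v)$. Table 1 evaluates these formulas.

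**Table 1.** The Lasso tuned by expected squared error. In every row, correlation tuning has limiting efficiency one and the $\alpha$-modified criterion prefers the empty model.

| $v$ | Optimal $t$ | Expected fraction selected | Efficiency |
|---|---|---|---|
| 0.525 | 1 | 0.317 | 0.668 |
| 0.187 | 2 | 0.0455 | 0.179 |
| 0.094 | 3 | 0.0027 | 0.018 |
| 0.056 | 4 | 0.000063 | 0.00065 |

## 6. Discussion

Correlation tuning was proposed in [1] to obtain smaller models. It also carries a prediction guarantee that squared-error tuning lacks: for every symmetric coefficient distribution, it comes within a logarithmic factor of the Bayes $R^2$ when $\kappa$ is moderate.

The results have several limits. Our $R^2$ refers to new responses at the given design. New random rows with $p$ comparable to $n$ are not covered, and neither is $K$-fold cross validation followed by refitting. Theorem 2 keeps $F$ fixed, so it does not reach the boundary $R_*^2=1/n$. Designs with a strong common factor have large $\kappa$, and there (2) says little. Finally, the remainder $\ell/\log\ell$ is only slightly smaller than the leading term, so the constant 8 should be read asymptotically.

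## Supplementary Materials

## A. Detailed Proofs

We use the following facts from Tibshirani and Taylor [13]. Let $\mathcal K=\{u:\|X^Tu\|_\infty\le1\}$, and let $\Pi$ denote Euclidean projection. Then $\hat y_\lambda=y-\Pi_{\lambda\mathcal K}(y)$. Hence $y\mapsto\hat y_\lambda(y)$ is odd and 1-Lipschitz, and is the gradient of the convex function $\frac12\operatorname{dist}^2(y,\lambda\mathcal K)$. For almost every $y$, its Jacobian is the orthogonal projection $P_\lambda$ onto the span of the active columns of any solution. Stein's identity then gives

$$E\langle\epsilon,\hat y_\lambda\rangle=E\operatorname{rank}P_\lambda .\tag{4}$$

From $m_k(t)=2\phi(t)\int_0^\infty x^ke^{-tx-x^2/2}dx$ we have, for $k=0,1,2$,

$$m_k(t)=\frac{2\,k!\,\phi(t)}{t^{k+1}}\,e^{O(t^{-2})}\quad(t\ge1),\qquad m_k(t)\asymp\frac{\phi(t)}{(1+t)^{k+1}}\quad(t\ge0).\tag{5}$$

The same integral shows that $m_2/\phi$ is decreasing.

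The density of $U$ is $\phi L$, where $L(u)=E[\cosh(bu)e^{-b^2/2}]$. The function $L$ is even, log-convex and nondecreasing on $[0,\infty)$, and $L\ge e^{-v/2}$. Thus $f=L'/L$ is odd and nondecreasing, and $c(t)=E[f(|U|)(|U|-t)_+]$.

**Proof of Lemma 1.** *Step 1: the numerator.* Fix $j$ and put

$$U_j=\beta_j^*+x_j^T\epsilon,\qquad w=y-U_jx_j=\sum_{k\ne j}\beta_k^*x_k+(I-x_jx_j^T)\epsilon .$$

Since $w$ is independent of $(\beta_j^*,U_j)$,

$$E(\beta_j^*\mid w,U_j)=f(U_j).\tag{6}$$

Given $w$, the function $\psi(u)=x_j^T\hat y_\lambda(w+ux_j)$ is the derivative of a convex function, so it is nondecreasing. The residual lies in $\lambda\mathcal K$, so $|x_j^Tw+u-\psi(u)|\le\lambda$. These two facts give $\psi(u)-\psi(-u)\ge2(u-\lambda)_+$ for $u\ge0$. By (6) and symmetry,

$$E[\beta_j^*x_j^T\hat y_\lambda]=\tfrac12E\big[f(|U_j|)\{\psi(|U_j|)-\psi(-|U_j|)\}\big]\ge c(\lambda).$$

Summing over $j$ gives $N_\lambda\ge pc(\lambda)$.

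*Step 2: pure noise.* Take $y=\epsilon$. Let $\mathcal K_j$ be $\mathcal K$ without its $j$th constraint, and set $W_j=x_j^T\Pi_{\lambda\mathcal K_j}(\epsilon)$. If $|W_j|<\lambda$, this projection lies in $\lambda\mathcal K$ and so equals the Lasso residual. The KKT conditions then force $\hat\beta_{\lambda,j}=0$.

Gaussian isoperimetry states that a 1-Lipschitz function of $\epsilon$ exceeds its median by $\lambda$ or more with probability at most $P(Z\ge\lambda)$ [16, Chapter 10]. The function $W_j$ is 1-Lipschitz and odd, so it has median zero and $P(|W_j|\ge\lambda)\le m_0(\lambda)$. By (4),

$$E\langle\epsilon,\hat y_\lambda(\epsilon)\rangle\le p\,m_0(\lambda).$$

The function $s\mapsto\|\hat y_s\|^2/s^2=\operatorname{dist}^2(y/s,\mathcal K)$ has derivative $-2s^{-3}\langle y,\hat y_s\rangle\le0$ and vanishes for large $s$. Integrating gives

$$E\|\hat y_\lambda(\epsilon)\|^2\le2p\lambda^2\int_\lambda^\infty m_0(s)s^{-3}ds=p\,m_2(\lambda).$$

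The last identity is the same calculation for $n=p=1$, where equality holds throughout.

*Step 3: the denominator.* Convexity of the squared distance gives

$$\|\hat y_\lambda(\epsilon)\|^2\ge\|\hat y_\lambda(y)\|^2-2\langle\hat y_\lambda(y),X\beta^*\rangle .$$

Taking expectations yields $Q_\lambda\le pm_2(\lambda)+2N_\lambda$. The last claim follows because $N^2/(pm_2(\lambda)+2N)$ increases with $N>0$. ∎

**Proof of Lemma 2.** Solving $c^2\le S(m_2+2c)$ for $c$, and then letting $t\downarrow0$, gives for any value of $S$

$$c(t)\le2S+\sqrt{S\,m_2(t)},\qquad v\le2S+\sqrt S.\tag{7}$$

Define $T$ by $m_2(T)=S$. For small $s_0$, (5) shows that $T$ is large and $h\le T^2\le2h$. Also $c(T)\le3S$ and $v\le3\sqrt S\le1$.

*Step 1: tail bounds.* Let $H(t)=P(|U|>t)$. Because $L$ is nondecreasing, the law of $|U|$ given $|U|>t$ stochastically dominates that of $|Z|$ given $|Z|>t$. Hence $H\ge m_0$ and, by (5),

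$$E(|U|-t)_+^k\ge\frac{H(t)}{C(1+t)^k}\qquad(k=1,2).\tag{8}$$

Monotonicity of $f$ gives $c(t)\ge f(t)E(|U|-t)_+$, so

$$f(t)\le C(1+t)\,c(t)/H(t).\tag{9}$$

For $t\le T$, (5) and (7) give $c(t)\le3\sqrt{Sm_2(t)}\le C\sqrt{SH(t)}/(1+t)$. Therefore

$$f(t)^2\le CS/H(t)\qquad(0\le t\le T).\tag{10}$$

In particular, $E[f(U)^2;|U|\le5]\le CS$. By (8) and Lemma 1 with $n=p=1$,

$$H(T)\le CT^2\{m_2(T)+2c(T)\}\le CT^2S\le e^{-T^2/2}.\tag{11}$$

*Step 2: the range $5<|U|\le T$.* The function

$$D(u)=\frac{L'(u)}u=\frac12\int_{-1}^1E\big[b^2e^{-b^2/2}e^{sbu}\big]ds$$

is a positive mixture of exponentials. So $x\mapsto D(t+x)e^{-tx/2}$ is convex.

For $t\ge1$, consider the weight $\omega_t(x)=xe^{-tx/2-x^2/2}$ on $x>0$. Its mass is $A_t=4t^{-2}e^{O(t^{-2})}$. After normalization, its mean $\bar x_t$ is continuous in $t$ and lies in $(0,4/t]$. By the intermediate value theorem, each $u\in[5,T]$ equals $t+\bar x_t$ for some $t\in[1,u]$. Jensen's inequality gives

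$$\begin{aligned}c(t)&=2\int_0^\infty x(t+x)D(t+x)\phi(t+x)\,dx\\&\ge2t\phi(t)\int_0^\infty\omega_t(x)D(t+x)e^{-tx/2}dx\ \ge\ 2t\phi(t)A_tD(u)e^{-t\bar x_t/2}.\end{aligned}$$

Square this and use $\phi(u)\le\phi(t)e^{-t\bar x_t}$, then (5) and $u\le t+4/t\le5t$. We obtain

$$2\phi(u)L'(u)^2\le\frac{u^2c(t)^2}{2t^2A_t^2\phi(t)}\le(1+Cu^{-2})\,\frac u8\,\frac{c(t)^2}{m_2(t)}.$$

Since $m_2/\phi$ decreases, $S/m_2(t)\le m_2(T)/m_2(u)\le e^{-(T^2-u^2)/2}$. Hence (7) gives

$$c(t)^2/m_2(t)\le S\big(1+8e^{-(T^2-u^2)/4}\big).$$

Using $L\ge e^{-v/2}$, $T^2\le2h$ and $vh\le C$, we find

$$E[f(U)^2;5<|U|\le T]=\int_5^T\frac{2\phi L'^2}{L}\le e^{v/2}\frac S8\Big(\frac{T^2}2+C\log T\Big)\le S\Big(\frac h8+C\log h\Big).$$

*Step 3: the range $|U|>T$.* Put $T'=T+(\log T)/(2T)$. By (5), $H(T')\ge\phi(T)/(CT^{3/2})$ and $c(T')\le3S\le C\phi(T)/T^3$. So (9) gives $f(T')\le CT^{-1/2}$, and (11) gives

$$E[f(U)^2;T<|U|\le T']\le CTS .$$

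For larger values we use an argument of Jiang and Zhang [7]. By Jensen's inequality,

$$e^{(f(u)-u)^2/2}\le E\big[e^{(b-u)^2/2}\mid U=u\big]=\frac{e^{u^2/2}}{L(u)}\le e^{(u^2+v)/2}.$$

Thus, for $u\ge T'$, we have $f(u)\le3u\le C(u-T)T^2/\log T$. Consequently

$$E[f(U)^2;|U|>T]\le CTS+\frac{CT^2}{\log T}\,c(T)\le\frac{CST^2}{\log T}.\tag{12}$$

Adding the three ranges proves the bound on $B$.

*Step 4: the lower moment.* Let $r=1+\rho$. Since $H(|U|)$ is uniform on $(0,1)$, (10) gives

$$\big(E[|f(U)|^r;|U|\le T]\big)^{2/r}\le CS\Big(\frac2{1-\rho}\Big)^{2/r}\le\frac{CS}{1-\rho}.$$

The last step uses $2/r-1\le1-\rho$ and the boundedness of $(2/x)^x$ on $(0,1]$. By Hölder's inequality, (11) and (12),

$$\big(E[|f(U)|^r;|U|>T]\big)^{2/r}\le CST^2H(T)^{2/r-1}\le CST^2e^{-(1-\rho)T^2/4}\le\frac{CS}{1-\rho}.$$

The triangle inequality completes the proof. ∎

**Proof of Lemma 3.** By (6), $E(X\beta^*\mid y)=E\big(\sum_jf(U_j)x_j\mid y\big)$. Conditional Jensen gives

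$$G_*\le pB+\sum_{j\ne k}\rho_{jk}\,E[f(U_j)f(U_k)].$$

The function $\bar f(z)=Ef(b+z)$ is odd and square integrable under the Gaussian law. Let $a_i$ be its coefficients in the orthonormal Hermite basis. For $j\ne k$, the variables $\beta_j^*$, $\beta_k^*$ and $\epsilon$ are independent, so

$$E[f(U_j)f(U_k)]=E[\bar f(x_j^T\epsilon)\bar f(x_k^T\epsilon)]=\Gamma(\rho_{jk}),\qquad\Gamma(\rho)=\sum_{i\text{ odd}}a_i^2\rho^i .$$

Nelson's hypercontractive inequality [17] states that $\Gamma(\rho)\le(E|\bar f(Z)|^{1+\rho})^{2/(1+\rho)}$ for $0\le\rho<1$. By Jensen's inequality and Lemma 2, this is at most $CS/(1-\rho)$.

The ratio $\Gamma(\rho)/\rho$ is even and nondecreasing in $|\rho|$. With $\rho'=\max(|\rho|,1/2)$, we get

$$\rho\,\Gamma(\rho)\le\rho^2\,\frac{\Gamma(\rho')}{\rho'}\le\frac{CS\rho^2}{1-\rho^2}.$$

Summing over $j\ne k$ proves the lemma. ∎

**Proof of Theorem 1.** Put $r=G_*/(pS)$. By Lemma 1, the left side of (2) is at most $r$, and $r\ge1$. If $S>s_0$, then $G_*\le pv$ and (7) give $r\le2+s_0^{-1/2}$, which suffices.

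If $S\le s_0$, Lemmas 2 and 3 give $r\le h/8+Ch/\log h+C\kappa$. Since $G_*\ge nR_*^2$, we have $h=\log(rp/G_*)\le\ell+\log r$. The function $x/\log x$ is increasing and Lipschitz on $[3,\infty)$, so

$$r\le\frac\ell8+\frac{C\ell}{\log\ell}+C\log r+C\kappa .$$

This first implies $r\le C(\ell+\kappa)$, and hence $\log r\le C+\log\ell+\kappa$. Substituting back proves (2). If $R_*^2\ge1/n$ and $p$ is large, then $\ell\le\log p$, which gives (3). ∎

**Proof of Theorem 2.** Fix $\lambda\in\mathcal G$. Lemma 1 and Cauchy–Schwarz give $N_\lambda\ge pc(\lambda)>0$ and $N_\lambda^2\le pvQ_\lambda\le pv(p+2N_\lambda)$. So $N_\lambda$ and $Q_\lambda$ are both of exact order $p$.

For fixed $s\in[1,2]$, let $\Delta_s=\operatorname{dist}(sX\beta^*+\epsilon,\lambda\mathcal K)$. This is 1-Lipschitz in $\epsilon$, and it is convex and $2\sqrt\Lambda$-Lipschitz in $\beta^*$. Here $\Lambda^2\le\sum_{j,k}\rho_{jk}^2\le p(1+\kappa)$, so $\Lambda=o(p)$.

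We use two variance bounds [16, Chapter 3]. A 1-Lipschitz function of $\epsilon$ has variance at most one. A convex $K$-Lipschitz function of independent variables in $[-M,M]$ has variance at most $4M^2K^2$. Replace each $\beta_j^*$ by $\beta_j^*1\{|\beta_j^*|\le M\}$ and combine these bounds by the Efron–Stein inequality. Adding the truncation error gives

$$\operatorname{Var}\Delta_s\le2(1+16M^2\Lambda)+8p\,E[b^2;|b|>M].$$

Since $M$ is arbitrary, $\operatorname{Var}\Delta_s=o(p)$. Also $E\Delta_s^2=O(p)$, so $E|\Delta_s^2-E\Delta_s^2|=o(p)$. Taking $s=1$ gives $\|\hat y_\lambda\|^2=Q_\lambda+o_P(p)$.

The derivative of $\Delta_s^2/2$ is $\|X\beta^*\|^2$-Lipschitz in $s$, and equals $\langle X\beta^*,\hat y_\lambda\rangle$ at $s=1$. Hence, for $0<a\le1$,

$$\Big|\frac{\Delta_{1+a}^2-\Delta_1^2}{2a}-\langle X\beta^*,\hat y_\lambda\rangle\Big|\le\frac a2\|X\beta^*\|^2 .$$

It follows that $E|\langle X\beta^*,\hat y_\lambda\rangle-N_\lambda|\le o(p)+apv$. Letting $a\downarrow0$ gives $\langle X\beta^*,\hat y_\lambda\rangle=N_\lambda+o_P(p)$.

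The condition on $X_0$ and the independence of $\epsilon_0$ now yield

$$\|X_0\hat\beta_\lambda\|^2=\tau\{Q_\lambda+o_P(p)\},\qquad\langle y_0,X_0\hat\beta_\lambda\rangle=\tau\{N_\lambda+o_P(p)\}+O_P(\sqrt{\tau p}).$$

The last term is $o_P(\tau p)$. Up to a factor free of $\lambda$, the holdout criterion is therefore $G_\lambda(1+o_P(1))$. The holdout slope is $(N_\lambda/Q_\lambda)(1+o_P(1))$. Both claims follow because $\mathcal G$ is finite. ∎

**Proof of Theorem 3.** For $M\ge0$, let $\nu$ be the measure with density $|s|^{-1/2}e^{-s^2/2}1\{|s|>M\}$. Let $F_\delta$ equal $\delta\nu$, with the remaining mass at zero. Then $L'=\delta g_M$, where

$$g_M(u)=2\int_M^\infty s^{1/2}e^{-s^2}\sinh(su)\,ds\ \sim\ \sqrt{\pi u/2}\;e^{u^2/4}\qquad(u\to\infty).\tag{13}$$

The asymptotic follows by completing the square. Also $g_M\le g_0$ on $[0,\infty)$. Write $a_0=\sqrt{\pi/2}$.

*The Bayes predictor.* Fix $M$ and set $u_\delta=2\sqrt{\log(1/\delta)}-1$. On $[0,u_\delta]$ we have $L\le1+\delta u_\delta g_M(u_\delta)=1+o(1)$ as $\delta\to0$. By (13), $2\phi(u)g_M(u)^2\sim a_0u$. Therefore

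$$B\ge(1-o(1))\,\delta^2\int_0^{u_\delta}2\phi g_M^2=(1-o(1))\,a_0\delta^2\log(1/\delta^2).\tag{14}$$

Here $G_*=pB$, $p\le n$ and $v\to0$, so (a) follows.

*The Relaxed Lasso.* Its $j$th coefficient is $\zeta(U_j)$, where

$$\zeta(u)=\operatorname{sign}(u)\,(|u|-\lambda+a)\,1\{|u|>\lambda\},\qquad a=(1-\gamma)\lambda .$$

We have $E[b\zeta(U)]=\delta E[g_M(Z)\zeta(Z)]$. Stochastic domination gives $E\zeta(U)^2\ge E\zeta(Z)^2$. So the efficiency is at most $\delta^2J/B$, where

$$J=\frac{(E[g_M(Z)\zeta(Z)])^2}{E\zeta(Z)^2}.$$

Put $z=a\lambda$. By (13), $2g_0(u)\phi(u)\sim\sqrt u\,e^{-u^2/4}$. Together with (5), this gives, as $\lambda\to\infty$,

$$E[g_0(Z)\zeta(Z)]\sim\lambda^{-3/2}e^{-\lambda^2/4}(4+2z),\qquad E\zeta(Z)^2\sim2\phi(\lambda)\lambda^{-3}(2+2z+z^2).$$

Both relations are uniform in $a\ge0$, because they hold term by term for polynomials in $a$ with positive coefficients. Uniformly in $M$ and $\gamma$, therefore,

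$$J\le(1+o(1))\,a_0\,\frac{(4+2z)^2}{2+2z+z^2}=(1+o(1))\,a_0\Big(8-\frac{4z^2}{2+2z+z^2}\Big).$$

The bracket is at most 8. When $\gamma=0$ we have $z=\lambda^2$, and it tends to 4. Choose $\lambda_0$ so that, for $\lambda\ge\lambda_0$, we have $J\le(8+\xi/2)a_0$ for all $\gamma$ and $J\le(4+\xi/2)a_0$ for $\gamma=0$.

For $\lambda\le\lambda_0$, the bound $|\zeta(u)|\le|u|$ and the identity $E[Zg_M(Z)]=\int s^2d\nu$ give

$$J\le\Big(\int s^2d\nu\Big)^2\Big/m_2(\lambda_0).$$

Fix $M$ so large that this is at most $a_0$. Then (14) proves (b) and (c) for small $\delta$. ∎

The last two proofs use a further lemma. Let $d=E\operatorname{rank}P_\lambda\in(0,p]$, and let $\mu_1,\dots,\mu_p$ be the eigenvalues of $X^TX$.

**Lemma 4.** *We have $Q_\lambda\ge d/\{4\log(4p/d)\}$. If $F=N(0,v)$, then*

$$N_\lambda=vE\operatorname{tr}(X^TP_\lambda X),\qquad G_*=\sum_i\frac{v^2\mu_i^2}{1+v\mu_i}.$$

**Proof.** The two identities follow from Stein's identity in $\beta^*$ and the Gaussian posterior mean formula.

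For a set $A$ of linearly independent columns, let $P_A$ project onto their span. Then $Ee^{\|P_A\epsilon\|^2/4}=2^{|A|/2}$. Since $P_\lambda$ is one of the $P_A$, summing over $A$ gives, for $\theta>0$,

$$E\big[e^{\|P_\lambda\epsilon\|^2/4}(\theta/\sqrt2)^{\operatorname{rank}P_\lambda}\big]\le(1+\theta)^p .$$

Jensen's inequality with $\theta=d/p$ yields $E\|P_\lambda\epsilon\|^2\le4d\log(\sqrt2\,ep/d)\le4d\log(4p/d)$. By (4) and Cauchy–Schwarz,

$$d^2=(E\langle P_\lambda\epsilon,\hat y_\lambda\rangle)^2\le4d\log(4p/d)\,Q_\lambda .\qquad∎$$

**Proof of Theorem 4.** Let every $\rho_{jk}$ with $j\ne k$ equal $\rho=p^{-2/5}$. Then $\kappa\sim p^{1/5}$ and $\Lambda\ge p^{3/5}$. Take $F=N(0,v)$ with $v=3/\Lambda$. The largest eigenvalue alone gives $G_*\ge9/4$, so $R_*^2\ge1/n$ for large $p$.

If $k\ge1$ columns are active, then

$$\operatorname{tr}(X^TP_\lambda X)=k+\frac{(p-k)k\rho^2}{1+(k-1)\rho}\le k+p\min(k\rho^2,\rho)\le2p^{1/3}k^{2/3}.$$

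The last step uses $\min(x,y)\le x^{2/3}y^{1/3}$ and $k\le p$. By Jensen's inequality, $N_\lambda\le2vp^{1/3}d^{2/3}$. Lemma 4 then gives

$$G_\lambda\le16v^2p\,(d/p)^{1/3}\log(4p/d)\le Cv^2p\le Cp^{-1/5}.\qquad∎$$

**Proof of Theorem 5.** (a) The $\mu_i$ average to one, so $\Lambda\ge1$ and $v\le1/8$. Lemma 4 and the convexity of $\mu^2/(1+v\mu)$ give

$$\frac{pv^2}{1+v}\le G_*\le pv^2\Lambda .$$

Letting $\lambda\downarrow0$ in Lemma 1 gives $\sup_\lambda G_\lambda\ge pv^2/(1+2v)$. This proves the first claim.

The hypothesis on $\lambda$ says that $Q_\lambda\le2N_\lambda$, and Lemma 4 gives $N_\lambda\le v\Lambda d$. Put $x=\log(4p/d)$. The bound $Q_\lambda\ge d/(4x)$ then forces $x\ge1/(8v\Lambda)\ge1$. Since $xe^{-x}$ decreases on $[1,\infty)$,

$$G_\lambda\le4v^2\Lambda^2d\,x=16pv^2\Lambda^2\,xe^{-x}\le2pv\Lambda\,e^{-1/(8v\Lambda)}.$$

Dividing by the lower bound on $G_*$ proves the second claim.

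(b) Let $\tilde y=\hat\alpha_\lambda\hat y_\lambda$. It lies in the column space of $X$ and satisfies $\langle y,\tilde y\rangle=\|\tilde y\|^2$. Since $E(y'\mid y)=\frac v{1+v}XX^Ty$,

$$E\|y'-\tilde y\|^2-E\|y'\|^2=\frac{1-v}{1+v}\,E\|\tilde y\|^2>0.\qquad∎$$
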